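# When repeated eigenvalues make robust Gaussian covariance estimation tractable

Claude

*Autonomous unpublished manuscript*

This paper asks which eigenvalue patterns allow a $p\times p$ Gaussian covariance matrix to be estimated accurately, in polynomial time, from contaminated data. There are $n\ge p$ independent observations, each an outlier with probability at most a known small $\varepsilon$. The covariance has norm at most one and a bounded number of distinct eigenvalues. The answer is governed by an interval of length about $(\varepsilon^2m^2/n)^{1/4}$ directly below each eigenvalue of multiplicity $m$, which we call its shadow. First, we construct a polynomial-time estimator, *Sift*, that does not know the spectrum. Its operator norm error is bounded by the minimax rate, up to logarithms, plus a multiple of the largest distance from an eigenvalue to another one in its shadow. Second, for well-conditioned matrices we prove a low-degree lower bound indicating that the extra term is unavoidable in polynomial time, even if the spectrum is known. The shadows in the two bounds differ by logarithmic factors.

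Keywords and phrases: Computational–statistical gap, Eigenvalue multiplicity, Huber contamination, Low-degree polynomials, Spectral filtering.

## 1. INTRODUCTION

A covariance matrix with few distinct eigenvalues describes data that are isotropic within each of several unknown subspaces. Huang and Lee (2016) proposed an estimator, *Cover*, that fuses sample eigenvalues into clusters, together with a robust version, *RCover*. Their oracle theorem concerns fixed dimension and clean data, and the robust version is supported by simulations. Eigenvalue fusion was taken up again by Szwagier et al. (2025), also for clean data. The pairing of fusion with robustness suggests a question: do repeated eigenvalues help against outliers?

In minimax terms there is little to gain. With contamination probability $\varepsilon$, the minimax operator norm error has order $\varepsilon+\sqrt{p/n}$ (Chen et al., 2018), and single-spike matrices are already this hard (see also Cai et al., 2015). Our statistical benchmark is therefore
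$$\delta=\varepsilon\log(1/\varepsilon)+\sqrt{(p+\log n)/n}.$$

The real obstacle is computation. General polynomial-time methods need about $p^2/\varepsilon^2$ observations to reach error $\varepsilon\log(1/\varepsilon)$ (Diakonikolas et al., 2019; Diakonikolas and Kane, 2023). A statistical query bound indicates that a quadratic dependence on $p$ is inherent (Diakonikolas et al., 2017). Nearly linear sample sizes suffice for constant accuracy when $\varepsilon\ll p^{-1/2}$ (Duchi et al., 2025). They also suffice for finding directions of nearly maximal variance (Jambulapati et al., 2020, 2024; Diakonikolas et al., 2023). The closest work is that of Diakonikolas et al. (2024). Put
$$\beta(m)=(\varepsilon^2m^2/n)^{1/4}.$$
They certify, in time $n^{O(1/c)}$, that any $\varepsilon n$ observations contribute at most about $\sqrt\varepsilon+p^c\beta(p)$ to the sample covariance. They derive an estimator from this certificate and prove low-degree lower bounds for the trade-off. Their results allow adaptive contamination and relative error, which we do not treat, but they make no use of the spectrum. The term $\beta(p)$ can exceed $\delta$ by a power of $p$.

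The goal of this paper is to show that repeated eigenvalues can remove this loss, and to determine when they do. Let $\Sigma$, with $\|\Sigma\|\le1$, have distinct eigenvalues $\zeta_1>\dots>\zeta_J$ with multiplicities $m_1,\dots,m_J$. Define
$$\rho(A)=\max\{\zeta_j-\zeta_k:\ 0\le\zeta_j-\zeta_k\le A\,\beta(m_j)\}.\tag{1}$$
For Gaussian data with independent contamination, we prove three results.

1. For bounded $J$, a polynomial-time estimator has error at most $C\{\delta+\rho(C\log n)\}$. If every gap $\zeta_j-\zeta_{j+1}$ exceeds $C\{\delta+\beta(m_j)\log n\}$, the error is $O(\delta)$ and the multiplicities are recovered exactly (Theorem 1).
2. The same estimator satisfies an oracle inequality for arbitrary spectra, which covers approximate ties and any number of spikes (Theorem 2).
3. For each spectrum with $\rho(\zeta_J/\log^2n)\ge C\delta$, estimation to within a quarter of this quantity solves a testing problem that polynomials of degree $\log^2n$ cannot solve (Theorem 3).

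The mechanism is as follows. Outliers that survive screening add a positive semidefinite matrix to the covariance. Such an addition tends to break a tie, and the sample eigenvectors then turn towards it, where a univariate check exposes it. To escape, the outliers must lift an eigenvalue all the way into a higher cluster. That move is detected by a fourth-order statistic whose noise depends on the dimension of the receiving cluster, not on $p$.

Section 2 presents the estimator and derives its error bounds from a proposition on filtering, which is proved in Section 3. Section 4 contains the lower bound, Section 5 gives two examples, and Section 6 discusses limitations.

## 2. COVARIANCE ESTIMATION WITH OUTLIERS: SIFT

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X_i\sim N(0,\Sigma)$ and $P(Y_i\ne X_i)\le\varepsilon$. Only the $Y_i$ are observed. This includes Huber's model. Throughout,
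$$0<\varepsilon\le1/200,\qquad p\le n,\qquad\|\Sigma\|\le1,\tag{2}$$
and $\varepsilon$ is known.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, $\lambda_1\ge\lambda_2\ge\cdots$ for ordered eigenvalues, and $\ell=\log n$. The compression of a matrix $M$ to a subspace $V$ is $M_V$.

The method has one fixed integer parameter $T\ge2$. In Sections 2 and 3, constants, including those implied by $\lesssim$, depend only on $T$. There we may assume that $n$ is large. We may also assume $\varepsilon\ge n^{-2/3}$: raising $\varepsilon$ to this value changes $\delta$ by at most a constant factor and leaves $\ell\beta(p)\lesssim\delta$.

### 2.1 Reweighting and tests

Divide the data into $T$ batches, each consisting of $N=\lfloor n/(2T)\rfloor$ pairs $(Y_{a1},Y_{a2})$. Put $K=\lceil4\varepsilon N\rceil\le5\varepsilon N$. Within a batch, for weights $w\in[0,1]^N$, set
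$$S(w)=\frac1N\sum_aw_aR_a,\qquad R_a=\tfrac12(Y_{a1}Y_{a1}'+Y_{a2}Y_{a2}').$$
We lower the weights until a list of tests is passed, following the filtering principle of Diakonikolas et al. (2019). A failed test returns a nonzero *score* $s\in[0,\infty)^N$ that vanishes wherever $w$ does. Below, $C_0$ is a sufficiently large constant.

Given positive semidefinite matrices $M_a$, the *tail test* at a unit vector $u$ and level $\tau$ computes, by sorting,
$$\max\Big\{\frac1N\sum_az_a\,u'M_au:\ 0\le z\le w,\ \sum_az_a\le K\Big\}.$$
It passes if the maximum is at most $\tau$. Otherwise it returns $s_a=z_a\,u'M_au$ for a maximizer $z$.

Each batch inherits an ordered orthonormal basis of $\mathbb R^p$. A *window* is the span of a run of consecutive basis vectors, so $\mathbb R^p$ itself is a window. Two kinds of test are applied to every window $V$.

**Component tests.** Apply the tail test to the $R_a$, at level $\delta_0=C_0\delta$, along each vector of an orthonormal eigenbasis of $S(w)_V$. Screening along principal components goes back at least to Gnanadesikan and Kettenring (1972).

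**Fourth-order tests.** Let $d=\dim V$, and let $y_{a1},y_{a2}\in\mathbb R^d$ be the projected observations. These tests are run for each of two *views* of the pairs:
$$(g_a,h_a)=(y_{a1},y_{a2})\quad\text{and}\quad(g_a,h_a)=\Big(\frac{y_{a1}+y_{a2}}{\sqrt2},\frac{y_{a1}-y_{a2}}{\sqrt2}\Big).$$

If $d^2<n$, put $Z_a=g_a\otimes h_a$. Apply the tail test to the $Z_aZ_a'$, at level
$$\delta_2=C_0\{\varepsilon\log^2(1/\varepsilon)+\ell^2d/\sqrt n\},$$
along an eigenvector for the largest eigenvalue of $N^{-1}\sum_aw_aZ_aZ_a'-S(w)_V\otimes S(w)_V$.

If $d^2\ge n$, put $\tilde g_a=\sqrt{w_a}\,g_a$ and $\tilde h_a=\sqrt{w_a}\,h_a$. Let $G$ and $H$ be their Gram matrices with the diagonals set to zero. Define the symmetric $N^2\times N^2$ matrix
$$F_{(a,c),(b,e)}=G_{ab}H_{bc}G_{ce}H_{ea}\,1\{a,b,c,e\text{ distinct}\}.$$
The tests are listed below. In the last two, $x$ is a unit eigenvector of the offending matrix for an eigenvalue of largest modulus.

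| | Requirement | Score on failure |
|---|---|---|
| (i) | $\lvert\tilde g_a\rvert^2,\lvert\tilde h_a\rvert^2\le C_0d$ | indicator of $\{a\}$ |
| (ii) | $\lvert G_{ab}\rvert,\lvert H_{ab}\rvert\le C_0\sqrt{d\ell}$ | indicator of $\{a,b\}$ |
| (iii) | $\lVert G\rVert,\lVert H\rVert\le C_0n$ | $s_a=x_a^2$ |
| (iv) | $\lVert F\rVert\le C_0\ell^4nd^2$ | $s_a=\sum_c(x_{ac}^2+x_{ca}^2)$ |

### 2.2 A polynomial-time algorithm

The method is called *Sift*, for Spectral Iterated FilTering.

**Algorithm 1** The *Sift* algorithm

Description: from the data, $\varepsilon$ and $T$, compute an estimate $\hat\Sigma$ and its tied version $\hat\Sigma^{\rm tie}$.

1. Set $t=1$ and take the standard basis as the current basis.
2. Give every pair in batch $t$ weight one.
3. Run all tests on all windows of the current basis. If one fails with score $s$, replace $w$ by $w-cs$, with $c$ as large as possible subject to $w-cs\ge0$, and repeat this step.
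4. Put $S_t=S(w)$. The new current basis is the eigenbasis of $S_t$ that was last tested, ordered by decreasing eigenvalue. If $t<T$, increase $t$ and return to Step 2.
5. Output $\hat\Sigma=S_T$. To obtain $\hat\Sigma^{\rm tie}$, cut its ordered eigenvalues at every gap larger than $20\delta_0$ and replace each run by its average.

Each update sets a further weight to zero, so there are at most $N$ updates per batch. Each round needs $O(p^2)$ eigendecompositions of matrices of order at most $n^2$. The running time is therefore polynomial, with an absolute exponent.

### 2.3 Theoretical properties

Call a pair *bad* if it contains an index with $Y_i\ne X_i$, and *good* otherwise. Let $E_t\succeq0$ be the contribution of the bad pairs to $S_t$.

**Proposition 1.** *With probability at least $1-C/n$, the following hold for every batch $t$ and every window $V$ used in that batch:*

*(a) $\|S_t-\Sigma-E_t\|\le\delta_0$, and $u'E_tu\le\delta_0$ for each $u$ in the output eigenbasis of $S_t$;*

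*(b) $\|(E_t)_V\|\le\lambda_{\max}(\Sigma_V)-\lambda_{\min}(\Sigma_V)+3\delta_0$;*

*(c) $\|(E_t)_V\|\lesssim\delta+\ell\beta(\dim V)$.*

The rest of this section is deterministic and takes place on this event. Put $\eta_t=\|E_t\|+\delta_0$, so that $\|S_t-\Sigma\|\le\eta_t$.

If $E\succeq0$ and $V=V_1\oplus\dots\oplus V_r$ is an orthogonal decomposition, then
$$\|E_V\|\le\sum_i\|E_{V_i}\|.\tag{3}$$
Indeed, $\|E_V\|=\|E^{1/2}P_VE^{1/2}\|$, and the projector $P_V$ equals $\sum_iP_{V_i}$.

The first lemma shows that eigenvalues at the bottom of a window do not count towards its dimension.

**Lemma 1.** *Let $W$ be a window of the eigenbasis of $S_t$, where $t<T$. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $\Sigma_W$. There is a constant $C_1$ such that, for $0\le r<m$,*
$$\|(E_{t+1})_W\|\le\mu_{r+1}-\mu_m+C_1\{\delta+\ell\beta(r)\}.$$

*Proof.* If $2r\ge m$, use Proposition 1(c). Otherwise, let $U$ be spanned by the first $2r+1$ basis vectors of $W$. By (a), $\operatorname{tr}(E_t)_U\le(2r+1)\delta_0$, and so $\lambda_{r+1}((E_t)_U)\le2\delta_0$. Weyl's inequality and interlacing give
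$$\lambda_{2r+1}((S_t)_U)\le\lambda_{r+1}(\Sigma_U)+\lambda_{r+1}((E_t)_U)+\delta_0\le\mu_{r+1}+3\delta_0.$$
Write $W=V_1\oplus V_2$, where $V_1$ is spanned by the first $2r$ basis vectors. The left side above is the largest eigenvalue of $(S_t)_{V_2}$. Since $\Sigma\preceq S_t+\delta_0I$, the spectrum of $\Sigma_{V_2}$ lies in $[\mu_m,\mu_{r+1}+4\delta_0]$. In batch $t+1$, apply (b) to $V_2$ and (c) to $V_1$, and add the bounds using (3). □

The second lemma shows that outliers cannot hide in an isolated cluster, whatever its dimension.

**Lemma 2.** *Suppose that the spectrum of $\Sigma$ is covered by intervals $I_1,\dots,I_J$ at mutual distances at least $64\eta_t$. Then*
$$\eta_t\le8J\delta_0+5\sum_j|I_j|.$$
*If the intervals are single points, then also $|\lambda_i(S_t)-\lambda_i(\Sigma)|\le10\delta_0$ for every $i$.*

*Proof.* Drop the subscript $t$. Fix an interval, of length $h$, that contains an eigenvalue of $\Sigma$. Let $P$ project onto the eigenvectors of $S$ whose indices are those of the eigenvalues of $\Sigma$ in this interval. Put $\nu=\|PEP\|$. By (3), it suffices to show $\nu\le7\delta_0+5h$. This is clear if $h\ge\eta$, so assume $h<\eta$.

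Move the eigenvalues of $\Sigma$ in the interval to one point $\zeta$ of it, and call the result $\Sigma^*$. Then
$$S=\Sigma^*+E+\Delta,\qquad\|\Delta\|\le a:=\delta_0+h\le2\eta,\qquad\|S-\Sigma^*\|\le2\eta.$$
Let $R=(\Sigma^*-\zeta I)P$ and $x=\|PR\|$. Weyl's inequality gives $\|(S-\zeta I)P\|\le2\eta$, so $\|R\|\le4\eta$. In terms of the pseudoinverse, $PR=R'(\Sigma^*-\zeta I)^+R$. Hence
$$x\le\|R\|^2/(64\eta)\le\|R\|/16.\tag{4}$$

Since $P$ commutes with $S$, we have $(I-P)R=-(I-P)(E+\Delta)P$. Positivity of $E$ gives $\|EP\|\le\|E^{1/2}\|\,\|E^{1/2}P\|\le\sqrt{\eta\nu}$. Thus $\|R\|\le x+a+\sqrt{\eta\nu}$. By (4), $\|R\|\le2(a+\sqrt{\eta\nu})$, and a second use of (4) yields
$$x\le\frac{8(a^2+\eta\nu)}{64\eta}\le\frac{a+\nu}4.$$

The matrices $P(S-\zeta I)P$ and $PEP$ differ by at most $a+x$ in norm. Let $u$ be the first vector of the eigenbasis of $S$ in the range of $P$. By Proposition 1(a),
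$$\nu-a-x\le u'(S-\zeta I)u\le\delta_0+a+x.$$
Substituting the bound on $x$ gives $\nu\le2\delta_0+5a=7\delta_0+5h$. When $h=0$, it also gives $\|P(S-\zeta I)P\|\le\nu+a+x\le10\delta_0$. □

Alternating the two lemmas resolves the gaps of the spectrum one at a time, from the largest down.

**Theorem 1.** *Assume (2), and let $\Sigma$ have $J\le T$ distinct eigenvalues. There is a constant $C$, depending only on $T$, such that with probability at least $1-C/n$,*
$$\|\hat\Sigma-\Sigma\|\le C\{\delta+\rho(C\ell)\}.$$
*Suppose in addition that*
$$\zeta_j-\zeta_{j+1}>C\{\delta+\ell\beta(m_j)\},\qquad j=1,\dots,J-1.\tag{5}$$
*Then, on the same event, $\hat\Sigma^{\rm tie}$ has exactly the multiplicities $m_1,\dots,m_J$, and $\|\hat\Sigma^{\rm tie}-\Sigma\|\le C\delta$.*

*Proof.* Put $L=640T^2(4+C_1\sqrt T)$ and $\rho=\rho(TL^2\ell)$. We first show that, for $t<T$,
$$\eta_{t+1}\le\delta_0+T(\rho+C_1\delta)+\frac{\eta_t}{640T}.\tag{6}$$

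Cut the spectrum of $\Sigma$ at all gaps of size at least $L\eta_t$. This leaves at most $T$ groups, each of width at most $TL\eta_t$. Fix a group, and let $W$ be the window of the eigenbasis of $S_t$ with the same indices.

The matrix $S_t$ is block diagonal with respect to $W\oplus W^\perp$, so the off-diagonal block of $\Sigma$ has norm at most $\eta_t$. By Weyl's inequality, the eigenvalues of $\Sigma_W$ are within $2\eta_t$ of those in the group. Those of $\Sigma_{W^\perp}$ are within $2\eta_t$ of the remaining ones. The spectra of the two diagonal blocks are therefore at least $L\eta_t/2$ apart.

We now use the quadratic residual bound of Li and Li (2005): if the diagonal blocks of a symmetric $2\times2$ block matrix have spectra at distance $\gamma>0$, deleting the off-diagonal block $B$ and its transpose moves each ordered eigenvalue by at most $\|B\|^2/\gamma$. It follows that the eigenvalues of $\Sigma_W$ are within $2\eta_t/L$ of those in the group. This is trivial if $W=\mathbb R^p$.

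Call $\zeta_j$ *heavy* if $\ell\beta(m_j)\ge\eta_t/L$. A heavy eigenvalue exceeds the bottom of its group by at most $TL\eta_t\le TL^2\ell\beta(m_j)$. By (1), it therefore exceeds it by at most $\rho$. Let $r$ count, with multiplicity, the eigenvalues in the group that exceed its bottom by more than $\rho$. None of them is heavy, and $\beta(m)^2$ is linear in $m$, so $\ell\beta(r)\le\sqrt T\eta_t/L$. Lemma 1 gives
$$\|(E_{t+1})_W\|\le\rho+C_1\delta+(4+C_1\sqrt T)\eta_t/L.$$
Summing over the groups by (3) proves (6).

Next let $\gamma_t$ be the largest gap $\zeta_j-\zeta_{j+1}$ that is smaller than $64\eta_t$, with $\gamma_t=0$ if there is none. Cutting at all gaps of size at least $64\eta_t$ and applying Lemma 2 gives
$$\eta_t\le8T\delta_0+5T\gamma_t.\tag{7}$$
With $\Theta=2\delta_0+T(\rho+C_1\delta)$, inequalities (6) and (7) imply
$$\gamma_{t+1}<64\eta_{t+1}\le64\Theta+\gamma_t/2.$$
Thus $\gamma_t$ strictly decreases while it exceeds $128\Theta$. Once it is at most $128\Theta$, it remains so. It has at most $J-1\le T-1$ possible positive values, so $\gamma_T\le128\Theta$. By (7), $\eta_T\lesssim\delta+\rho$, which is the first assertion.

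If (5) holds with $C$ large enough, then $\rho=0$, $\eta_T\lesssim\delta$, and every gap is at least $64\eta_T$. By Lemma 2, eigenvalues of $\hat\Sigma$ in the same cluster differ by at most $20\delta_0$. Those in different clusters differ by at least $44\delta_0$. Step 5 therefore finds the true clusters, and it moves each eigenvalue by at most $20\delta_0$. □

The multiplicity $m_J$ of the smallest eigenvalue plays no role in (1) or (5). The next result dispenses with exact ties and with any bound on their number.

**Theorem 2.** *Assume (2), let the spectrum of $\Sigma$ be arbitrary, and put*
$$\eta=\delta+\min_{0\le r<p}\{\lambda_{r+1}(\Sigma)-\lambda_p(\Sigma)+\ell\beta(r)\}.$$
*There is a constant $C$, depending only on $T$, such that $\|\hat\Sigma-\Sigma\|\le C\eta$ with probability at least $1-C/n$. On the same event,*
$$\|\hat\Sigma-\Sigma\|\le C\sum_j(\delta+|I_j|)$$
*for every cover of the spectrum by intervals $I_j$ at mutual distances at least $C\eta$.*

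*Proof.* Lemma 1 with $W=\mathbb R^p$ and $t=T-1$ gives $\eta_T\lesssim\eta$. Now apply Lemma 2. □

## 3. ANALYSIS OF THE FILTER

This section proves Proposition 1. Fix a batch and condition on the earlier ones, so that its windows are deterministic. Let $\mathcal B$ be its set of bad pairs. A superscript $\circ$ marks a quantity computed from the $X_i$ with all weights equal to one.

There are at most $n^2$ windows, so it suffices that each event below fail with probability $O(n^{-4})$. The first event is $|\mathcal B|\le K$. It has the required probability by Chernoff's bound, since $\varepsilon\ge n^{-2/3}$.

Call a score *sound* if at least one tenth of its total lies on $\mathcal B$. We show that every score is sound, whatever the current weights. The bad pairs can lose total weight at most $K$, so it follows that
$$\sum_a(1-w_a)\le10K\tag{8}$$
throughout the algorithm.

### 3.1 Tail tests

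Suppose that matrices $M_a^\circ\succeq0$ with mean $\bar M$ satisfy
$$\Big\|\frac1N\sum_aM_a^\circ-\bar M\Big\|\le\frac\tau2,\qquad\Big\|\frac1N\sum_az_aM_a^\circ\Big\|\le\frac\tau2\tag{9}$$
for all $z\in[0,1]^N$ with $\sum_az_a\le11K$. Put $E_M=N^{-1}\sum_{a\in\mathcal B}w_aM_a$. Three facts follow.

- A failed tail test at level $\tau$ is sound, because the good pairs contribute at most $\tau/2$ to its maximum.
- A test passed at $u$ gives $u'E_Mu\le\tau$, because $z=w1_{\mathcal B}$ is feasible.
- Under (8), $\|N^{-1}\sum_aw_aM_a-\bar M-E_M\|\le\tau$. To see this, take $z_a=1$ on $\mathcal B$ and $z_a=1-w_a$ elsewhere in (9).

We check (9) for $M_a=R_a$ and $\tau=\delta_0$. The first inequality is the standard bound for a Gaussian sample covariance. For the second it suffices, by convexity, to treat indicators of sets of $11K$ pairs. A standard Gaussian $22K\times p$ matrix has norm above $\sqrt{22K}+\sqrt p+x$ with probability at most $e^{-x^2/2}$. A union bound over the sets then bounds the left side by a constant times $\{K\log(N/K)+p+\ell\}/N\lesssim\delta$.

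Subject to the soundness of the remaining tests, this proves (a). For (b), let $u$ be the tested top eigenvector of $(S_t)_V$. Then
$$\lambda_{\min}(\Sigma_V)+\|(E_t)_V\|-\delta_0\le u'S_tu\le\lambda_{\max}(\Sigma_V)+2\delta_0.$$

For (c), fix $V$ and put $\Gamma=\Sigma_V$ and $\nu=\|(E_t)_V\|$. In either view, $g_a^\circ$ and $h_a^\circ$ are independent $N(0,\Gamma)$ vectors. The inequality $(x^2+y^2)/2\le|xy|+|x^2-y^2|/2$ gives
$$\nu\le\Phi_1+\Phi_2,\qquad\Phi=\max_{|u|=1}\frac1N\sum_{a\in\mathcal B}w_a|u'g_a|\,|u'h_a|,\tag{10}$$
where the subscript indicates the view.

### 3.2 Small windows

Let $d^2<n$. We check (9) for $M_a=Z_aZ_a'$, $\bar M=\Gamma\otimes\Gamma$ and $\tau=\delta_2$.

With the required probability, all $|Z_a^\circ|^2\lesssim(d+\ell)^2$. Discarding larger vectors only decreases the second moment. The matrix Bernstein inequality (Tropp, 2012), applied to the truncated vectors, gives
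$$\lambda_{\max}\Big(\frac1N\sum_aM_a^\circ-\bar M\Big)\lesssim\frac{(d+\ell)\sqrt\ell}{\sqrt n}+\frac{(d+\ell)^2\ell}n\lesssim\frac{\ell^2d}{\sqrt n}.\tag{11}$$

For a unit $x\in\mathbb R^{d^2}$, the Gaussian bilinear form $x'Z_a^\circ$ is subexponential with an absolute constant. Take $\Lambda=C\log(1/\varepsilon)\lesssim\ell$ and $\phi(y)=\min(y^2,\Lambda^2)$, so that $\mathbb E\phi(x'Z_a^\circ)\ge x'\bar Mx-\varepsilon$. The function $\phi$ is $2\Lambda$-Lipschitz, $\mathbb E|Z_a^\circ|^2\le d^2$, and $\operatorname{Var}\phi(x'Z_a^\circ)\lesssim1$. Symmetrization, contraction and Talagrand's inequality (Boucheron et al., 2013, Chapters 11–12) give
$$\sup_{|x|=1}\Big|\frac1N\sum_a\phi(x'Z_a^\circ)-\mathbb E\phi(x'Z_1^\circ)\Big|\lesssim\frac{\Lambda d}{\sqrt n}+\sqrt{\frac\ell n}+\frac{\Lambda^2\ell}n\lesssim\frac{\ell d}{\sqrt n}.$$
Since $(1-z_a)y^2\ge\phi(y)-z_a\Lambda^2$, every $z$ in (9) satisfies
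$$\frac1N\sum_a(1-z_a)M_a^\circ\succeq\bar M-C\Big(\varepsilon\Lambda^2+\frac{\ell d}{\sqrt n}\Big)I.\tag{12}$$
Together, (11) and the case $z=0$ of (12) give the first part of (9). Subtracting (12) from (11) gives the second. In particular, the test is sound.

At termination, put $\xi=\nu+\delta_0$. Then $\|(S_t)_V\otimes(S_t)_V-\Gamma\otimes\Gamma\|\le2\xi+\xi^2$. The matrix whose top eigenvector was tested therefore differs from $E_M$ by at most $\delta_2+2\xi+\xi^2$. Since the test passed,
$$\|E_M\|\le3\delta_2+4\xi+2\xi^2.$$
The Cauchy–Schwarz inequality, with the unit vector $u\otimes u$, gives $\Phi^2\le(K/N)\|E_M\|$. By (10),
$$\nu^2\le20\varepsilon\,(3\delta_2+4\nu+4\delta_0+4\nu^2+4\delta_0^2).$$
As $80\varepsilon<1/2$, we conclude that $\nu\lesssim\sqrt{\varepsilon\delta_2}+\varepsilon+\delta_0\lesssim\delta+\ell\beta(d)$.

### 3.3 Large windows

Let $d^2\ge n$. Controlling small subsamples through cycles of inner products is the idea of Diakonikolas et al. (2024). We use a centered four-cycle version, which needs no knowledge of $\Gamma$. The proof of the next lemma follows the iteration method of Haagerup and Pisier (1993), as developed by Bandeira et al. (2025).

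**Lemma 3.** *With probability at least $1-n^{-4}$, $\|F^\circ\|\lesssim\ell^4nd^2$.*

*Proof.* Let $q=2\lceil\ell\rceil$. Assign the pairs independently and uniformly to four classes. Keep only the entries of $F^\circ$ for which $a,b,c,e$ lie in classes $1,2,3,4$ respectively. The average of the resulting matrix over assignments is $F^\circ/256$. For each assignment, its nonzero part is distributed as a submatrix of
$$F^*_{(a,c),(b,e)}=\sum_{i_1,\dots,i_4\le d}x^1_{ai_1}x^2_{bi_1}\,x^3_{bi_2}x^4_{ci_2}\,x^5_{ci_3}x^6_{ei_3}\,x^7_{ei_4}x^8_{ai_4}.$$
Here $x^1,\dots,x^8$ are independent $N\times d$ arrays with independent $N(0,\Gamma)$ rows. Hence $\mathbb E\|F^\circ\|^q\le256^q\,\mathbb E\|F^*\|^q$. We may take $\Gamma=I$: by multilinearity and Jensen's inequality, adding independent $N(0,I-\Gamma)$ rows can only increase this moment.

The noncommutative Khintchine inequality (Buchholz, 2001) states that, for even $q$, independent standard normal $x_i$ and the Schatten norm $\|\cdot\|_q$,
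$$\mathbb E\Big\|\sum_ix_iA_i\Big\|_q^q\le q^{q/2}\big(\|[A_1\ A_2\ \cdots]\|_q^q+\|[A_1'\ A_2'\ \cdots]\|_q^q\big).$$
Apply it to the eight arrays in turn. Each application appends the two indices of one array either to the row index or to the column index. This leaves $256$ deterministic matrices, each of rank at most $n^8$.

Up to permutations and zero rows and columns, each of these matrices is a tensor product over the indices $a,b,c,e,i_1,\dots,i_4$. An index that occurs on both sides contributes an identity matrix. Any other index contributes a vector of ones. The squared operator norm is thus $N^4d^4$ divided by the product of the ranges of the two-sided indices.

Now $a,c$ always occur among the row indices, and $b,e$ among the column indices. Consecutive indices in each of the paths
$$(a,i_1,b),\quad(b,i_2,c),\quad(c,i_3,e),\quad(e,i_4,a)$$
occur together on at least one side. Each path therefore contains a two-sided index. An index with range $N$ lies on two paths, and an index with range $d\ge\sqrt N$ lies on one. The product of the ranges is at least $N^2$, so each norm is at most $Nd^2$. Consequently
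$$(\mathbb E\|F^\circ\|^q)^{1/q}\le256\,q^4(256n^8)^{1/q}Nd^2\lesssim\ell^4nd^2.$$
Markov's inequality completes the proof. □

By Lemma 3 and standard Gaussian bounds, using $\ell\lesssim d\le n$, the uncontaminated and unweighted data satisfy (i)–(iv) with $C_0/2$ in place of $C_0$. Weighting conjugates $G$, $H$ and $F$ by diagonal contractions. The same bounds therefore hold on the good indices for every $w$, and tests (i) and (ii) are sound.

For (iii) and (iv) we use a localization argument familiar from robust estimation for graphs (Acharya et al., 2022). Split the eigenvector as $x_{\rm good}+x_{\rm bad}$, where the second part contains the coordinates involving a bad pair. If the test fails with eigenvalue $\lambda$, the good rows of the eigenvalue equation give
$$|\lambda|\,|x_{\rm good}|\le\tfrac12|\lambda|\,|x_{\rm good}|+|\lambda|\,|x_{\rm bad}|.$$
Hence $|x_{\rm bad}|^2\ge1/5$, and both scores are sound. This establishes (8).

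It remains to bound $\Phi$ at termination. For suitable signs $\sigma_a$,
$$N\Phi\le\Big\|\sum_{a\in\mathcal B}\sigma_a\tilde g_a\tilde h_a'\Big\|.$$
The square of this norm is the largest eigenvalue of the product of the Gram matrices of $(\sigma_a\tilde g_a)_{a\in\mathcal B}$ and $(\tilde h_a)_{a\in\mathcal B}$. Let $A$ and $B$ be their off-diagonal parts, and put $\omega=C_0d$. By (i), the Gram matrices are dominated by $A+\omega I$ and $B+\omega I$.

A product of two positive semidefinite matrices has real eigenvalues, and the largest is monotone in each factor. Therefore
$$(N\Phi)^2\le\omega^2+\Big(\operatorname{tr}\big[\{AB+\omega(A+B)\}^2\big]\Big)^{1/2}.\tag{13}$$
The trace equals
$$\operatorname{tr}(ABAB)+2\omega\operatorname{tr}(A^2B+AB^2)+\omega^2\|A+B\|_F^2.$$

In $\operatorname{tr}(ABAB)$, the terms with four distinct indices form the quadratic form of $F$ at the vector $(\sigma_a\sigma_c)_{a,c\in\mathcal B}$. Their sum is at most $K^2\|F\|$. There are at most $2K^3$ other nonzero terms, each $O(d^2\ell^2)$ by (ii). Also $\|A\|_F^2,\|B\|_F^2\lesssim K^2d\ell$ by (ii), and $\|A\|,\|B\|\lesssim n$ by (iii). Using $|\operatorname{tr}(A^2B)|\le\|A\|_F^2\|B\|$ and its counterpart, the trace in (13) is
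$$\lesssim K^2(\ell^4nd^2+Kd^2\ell^2+nd^2\ell+d^3\ell)\lesssim K^2\ell^4nd^2.$$
Thus $\Phi\lesssim d/n+\ell(\varepsilon d/\sqrt n)^{1/2}\lesssim\delta+\ell\beta(d)$. With (10), this proves (c) and completes the proof of Proposition 1. □

## 4. A COMPUTATIONAL LOWER BOUND

Failure of all polynomials of degree well above $\log n$ to separate two distributions is standard evidence that no polynomial-time test separates them (Kunisky et al., 2019). That implication is conjectural, but the theorem below is unconditional.

Hiding a change of variance along a secret direction is due to Diakonikolas et al. (2017). Related low-degree calculations appear in Mao and Wein (2021) and Diakonikolas et al. (2024). We place the direction inside one eigenspace, so that every alternative has the prescribed spectrum.

**Theorem 3.** *Assume (2), and fix distinct eigenvalues $\zeta_1>\dots>\zeta_J>0$ with their multiplicities. Let $D\ge1$, $0<\kappa\le1/2$ and $\rho_*=\rho(\kappa\zeta_J/\sqrt D)$. Suppose $\rho_*\ge C\delta$ for a sufficiently large absolute constant $C$.*

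*There are a law $Q$ and finitely many Huber $\varepsilon$-contaminations $P_v$ of laws $N(0,\Sigma_v)$, each $\Sigma_v$ having exactly this spectrum, with the following properties. Write $\mathbb Q=Q^{\otimes2n}$, and let $\mathbb P$ be the average of the $P_v^{\otimes2n}$.*

*(a) Every polynomial $f$ of degree at most $D$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le5\kappa^2\sqrt{\operatorname{Var}_{\mathbb Q}f}$.*

*(b) Suppose that an estimator based on $n$ observations has error at most $\rho_*/4$, with probability at least $1-\alpha$, under every $P_v$. Then polynomial-time postprocessing turns it into a test between $\mathbb P$ and $\mathbb Q$ whose error probabilities sum to at most $\alpha+2/n$.*

*Proof.* Let $\rho_*=\zeta_j-\zeta_k$ attain the maximum in (1). Put $m=m_j+1$ and $\theta=\rho_*/\zeta_j<1$, so that $\theta\le\kappa\beta(m)/\sqrt D$. Since $\beta(p)\ge\rho_*\ge\sqrt{p/n}$, we have $\varepsilon\ge n^{-1/2}$.

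Let $\Sigma_0$ be diagonal with the given spectrum, except that one copy of $\zeta_k$ is raised to $\zeta_j$. Let $U$ be its $m$-dimensional eigenspace for $\zeta_j$. For $v\in U$ with coordinates $\pm m^{-1/2}$, put $\Sigma_v=\Sigma_0-\rho_*vv'$, which has the given spectrum. Define
$$Q=N(0,\Sigma_0),\qquad P_v=(1-\varepsilon)N(0,\Sigma_v)+\varepsilon N\Big(0,\Sigma_0+\frac{1-\varepsilon}\varepsilon\rho_*vv'\Big).$$

(a) Whiten by $\Sigma_0$. Under $P_v$, the coordinate along $v$ has law
$$(1-\varepsilon)N(0,1-\theta)+\varepsilon N\big(0,1+\theta(1-\varepsilon)/\varepsilon\big),$$
and the orthogonal coordinates are independent standard normals. Let $c_i$ be the mean under this mixture of the normalized Hermite polynomial $\psi_i$. The odd coefficients vanish, and
$$c_{2i}=\frac{(2i-1)!!}{\sqrt{(2i)!}}\Big\{(1-\varepsilon)(-\theta)^i+\varepsilon\Big(\frac{\theta(1-\varepsilon)}\varepsilon\Big)^i\Big\}.$$
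Hence $c_2=0$, and $|c_{2i}|\le2\varepsilon(\theta/\varepsilon)^i$ for $i\ge2$.

For a polynomial $f$ of one observation, $\mathbb E_{P_v}f=\sum_ic_i\,\mathbb E_Q[f\,\psi_i(v'Y)]$. Also $\mathbb E_Q[\psi_i(v'Y)\psi_i(\tilde v'Y)]=(v'\tilde v)^i$, and different degrees are orthogonal. Let $v,\tilde v$ be independent and uniform. By Cauchy–Schwarz, for $f$ of degree at most $D$ in all $2n$ observations,
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\operatorname{Var}_{\mathbb Q}(f)\sum_{0<i_1+\dots+i_{2n}\le D}c_{i_1}^2\cdots c_{i_{2n}}^2\,\mathbb E(v'\tilde v)^{i_1+\dots+i_{2n}}.$$
For $2s\le D$ we have $\mathbb E(v'\tilde v)^{2s}\le(2s-1)!!/m^s\le(D/m)^s$. Put
$$x=\frac{\theta^2D}{\varepsilon^2m}\le\frac{\kappa^2}{\varepsilon\sqrt n}\le\frac14.$$
The sum is then at most
$$\Big(1+4\varepsilon^2\sum_{i\ge2}x^i\Big)^{2n}-1\le e^{12\kappa^4}-1\le25\kappa^4.$$

(b) Compute the estimate $\tilde\Sigma$ from the first $n$ observations. Let $u$ be a top unit eigenvector of $(\Sigma_0-\tilde\Sigma)_U$. If $\|\tilde\Sigma-\Sigma_v\|\le\rho_*/4$, then
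$$\rho_*(u'v)^2\ge v'(\Sigma_0-\tilde\Sigma)v-\rho_*/4\ge\rho_*/2.$$
For a fresh observation, $u'Y/\sqrt{\zeta_j}$ is standard normal under $Q$. Under $P_v$, its uncontaminated component has variance at most $1-\theta/2$. Its probability of lying in $[-1,1]$ therefore exceeds the null value by at least $c\theta-\varepsilon$, for an absolute $c>0$.

Since $\theta\ge C\delta$, this excess is at least $c\theta/2$, which is at least a large multiple of $\sqrt{\ell/n}$. Reject $\mathbb Q$ when the frequency of this event among the last $n$ observations exceeds its null value by $c\theta/4$. Hoeffding's inequality gives the stated error bound. □

Take $D=\ell^2$ and $\kappa=1/\ell$. For bounded $J$ and $\zeta_J$ bounded away from zero, Theorems 1 and 3 involve the same function $\rho$, at arguments that differ by a factor of order $\ell^3$. Subject to the low-degree conjecture, they identify the computational cost beyond $\delta$ spectrum by spectrum, up to this factor in the length of the shadows.

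## 5. TWO EXAMPLES

**An abrupt transition.** Let $\zeta_1=1$, $\zeta_2=1-\gamma\ge1/2$ and $m_1=m_2=p/2$. Take $\varepsilon=p^{-1/3}$ and $n\asymp p^{5/3}$. Then $\delta\asymp p^{-1/3}\log p$, whereas the general-purpose rate $\beta(p)$ has order $p^{-1/12}$.

If $\gamma\ge Cp^{-1/12}\log p$, *Sift* has error $O(p^{-1/3}\log p)$. Making $\beta(p)$ this small would take $p^{8/3-o(1)}$ observations. If instead $\gamma=p^{-1/12}/\log^3p$, Theorem 3 applies with $\rho_*=\gamma$. Narrowing the gap by a polylogarithmic factor thus raises the attainable error by a factor $p^{1/4-o(1)}$, subject to the low-degree conjecture.

**The order of the clusters matters.** Let $\varepsilon$ be a sufficiently small constant, $n\ge Cp$, $\zeta_1=1$, $\zeta_2=1/2$ and $m_1=r$. Theorem 1 gives error $O(\delta)$ as soon as $n\ge Cr^2\ell^4$. A sample size linear in $p$ therefore suffices for $r\lesssim\sqrt p/\log^2p$. For $r=p-1$, Theorem 3 gives a barrier at error $1/8$ whenever $n\le\varepsilon^2(p-1)^2/\ell^8$. The models with $r=1$ and $r=p-1$ have the same number of parameters, yet their computational sample sizes are linear and, conjecturally, nearly quadratic.

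## 6. CONCLUDING REMARKS

Eigenvalue clustering was introduced as a way to reduce variance. Under contamination it also has a computational effect. When a bounded number of clusters satisfy (5), the minimax rate, up to logarithms, and the true multiplicities can both be obtained in polynomial time.

The results have several limits. The lower bound concerns low-degree polynomials, and it matches the upper bound only for well-conditioned spectra with boundedly many distinct values. The use of fresh batches requires independent contamination, so an adversary who inspects the whole sample is not covered. Finally, test (iv) uses matrices of order $N^2$, so *Sift* is polynomial but not fast, and we make no claim about its practical performance.

## REFERENCES

Acharya, J., Jain, A., Kamath, G., Suresh, A. T. and Zhang, H. (2022), 'Robust estimation for random graphs', *Conference on Learning Theory*.

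Bandeira, A. S., Lucca, K., Nizić-Nikolac, P. and van Handel, R. (2025), 'Matrix chaos inequalities and chaos of combinatorial type', arXiv:2412.18468.

Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Buchholz, A. (2001), 'Operator Khintchine inequality in non-commutative probability', *Mathematische Annalen* **319**, 1–16.

Cai, T., Ma, Z. and Wu, Y. (2015), 'Optimal estimation and rank detection for sparse spiked covariance matrices', *Probability Theory and Related Fields* **161**, 781–815.

Chen, M., Gao, C. and Ren, Z. (2018), 'Robust covariance and scatter matrix estimation under Huber's contamination model', *The Annals of Statistics* **46**, 1932–1960.

Diakonikolas, I., Hopkins, S. B., Pensia, A. and Tiegel, S. (2024), 'SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more', arXiv:2412.21203.

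Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. and Stewart, A. (2019), 'Robust estimators in high dimensions without the computational intractability', *SIAM Journal on Computing* **48**, 742–864.

Diakonikolas, I. and Kane, D. M. (2023), *Algorithmic High-Dimensional Robust Statistics*, Cambridge University Press.

Diakonikolas, I., Kane, D. M., Pensia, A. and Pittas, T. (2023), 'Nearly-linear time and streaming algorithms for outlier-robust PCA', arXiv:2305.02544.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017), 'Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures', *IEEE Symposium on Foundations of Computer Science*.

Duchi, J., Haque, S. and Kuditipudi, R. (2025), 'A fast and slightly robust covariance estimator', arXiv:2502.20708.

Gnanadesikan, R. and Kettenring, J. R. (1972), 'Robust estimates, residuals, and outlier detection with multiresponse data', *Biometrics* **28**, 81–124.

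Haagerup, U. and Pisier, G. (1993), 'Bounded linear operators between C\*-algebras', *Duke Mathematical Journal* **71**, 889–925.

Huang, H.-C. and Lee, T. C. M. (2016), 'High-dimensional covariance estimation under the presence of outliers', *Statistics and Its Interface* **9**, 461–468.

Jambulapati, A., Kumar, S., Li, J., Pandey, S., Pensia, A. and Tian, K. (2024), 'Black-box k-to-1-PCA reductions: theory and applications', arXiv:2403.03905.

Jambulapati, A., Li, J. and Tian, K. (2020), 'Robust sub-Gaussian principal component analysis and width-independent Schatten packing', *Advances in Neural Information Processing Systems* **33**.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019), 'Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio', arXiv:1907.11636.

Li, C.-K. and Li, R.-C. (2005), 'A note on eigenvalues of perturbed Hermitian matrices', *Linear Algebra and its Applications* **395**, 183–190.

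Mao, C. and Wein, A. S. (2021), 'Optimal spectral recovery of a planted vector in a subspace', arXiv:2105.15081.

Szwagier, T., Olikier, G. and Pennec, X. (2025), 'Eigengap sparsity for covariance parsimony', arXiv:2504.10110.

Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* **12**, 389–434.
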